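# How general can the error covariance be in local linear regression?

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* 62G08, 62G20, 60F05

*Keywords:* Local linear estimation; Asymptotic normality; Mixing processes; Covariance eigenvalues; Large sieve

**Abstract.** We study the univariate local linear estimator when the errors are independent of a strongly mixing, possibly heterogeneous design with bounded bivariate densities. The squared errors are uniformly integrable and obey a law of large numbers, but the errors need not be mixing or linear. If the largest eigenvalue $\lambda_n$ of their covariance matrix is bounded, the usual asymptotic normality holds however slowly the design mixes. For bandwidths of order $n^{-\gamma}$, $0<\gamma\le 1/3$, this fails as soon as any unbounded growth of $\lambda_n$ is allowed. For the same bandwidths and $\lambda_n=O(n^\mu)$, $0<\mu<\gamma$, mixing of size $-\beta$ guarantees the usual limit if and only if $\beta\ge 2\mu/(2\gamma-\mu)$. For covariance stationary errors the threshold is $2\mu$. The counterexamples have uniform regressors and Gaussian errors.

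## 1. Introduction

Much of the theory of kernel regression with correlated errors shows that the correlation leaves no trace in the limit. Consider

$$Y_i=m(X_i)+U_i,\qquad E(U_i)=0,\qquad E(U_iU_j)=\omega_{ij}. \tag{1}$$

With a random design, the observations that fall in a shrinking window tend to be far apart in time. The local linear estimator (LLE) then behaves as it would under independence.

Martins-Filho and Yao [12, Theorem 2] establish this for a general parametric covariance and heterogeneous regressors that are independent of the errors. They require $\{(X_i,U_i)\}$ to be $\alpha$-mixing of size $-2$, with further summability, blocking and moment conditions. They also propose a two-step estimator, which Su et al. [19] later improved. The present paper concerns their result for the LLE. We ask how far it can be extended when the error correlation is described only through the largest eigenvalue $\lambda_n$ of $\Omega_n=(\omega_{ij})_{i,j\le n}$.

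Earlier central limit theorems fall into three groups. The first imposes a mixing rate on regressors and errors jointly, as in Masry and Fan [13] and, recently, Schafgans and Zinde-Walsh [18]. These papers do not need the two processes to be independent. The second allows strongly dependent errors but takes independent and identically distributed (iid) regressors; see Csörgő and Mielniczuk [3] and, for general ergodic errors, Longla and Peligrad [11]. The third allows strong dependence in both processes but relies on a linear structure, as in Mielniczuk and Wu [15], Kulik and Lorek [10] and Robinson [17].

The eigenvalue $\lambda_n$ is used as a measure of dependence by Caron Parte et al. [2], who obtain risk bounds for Gaussian errors. Their Proposition 4.1 also bounds a variance under a summability condition that couples the error autocovariances with design correlations. We know of no earlier result that gives the exact trade-off between $\lambda_n$ and the mixing rate of the design.

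We obtain this trade-off for designs with bounded bivariate densities, independent of errors whose squares are uniformly integrable and obey a law of large numbers. Our first contribution is that **no mixing rate is needed when $\lambda_n$ is bounded**. This is a property of localized sums: for ordinary partial sums, an uncorrelated, strictly stationary, strongly mixing sequence can violate the central limit theorem [8]. For $h_n\asymp n^{-\gamma}$ with $\gamma\le1/3$, we also show that boundedness cannot be relaxed to any growth condition, however slow.

The second contribution is the critical mixing exponent when $\lambda_n=O(n^\mu)$ and $0<\mu<\gamma\le1/3$. It is

$$\beta^*=\frac{2\mu}{2\gamma-\mu} \tag{2}$$

for general covariances, and $2\mu$ for stationary ones. Below $\beta^*$ we find the worst-case order of the stochastic error up to logarithms. Since $\beta^*\uparrow2$ as $\mu\uparrow\gamma$, the size $-2$ assumed in [12] is, for our class of designs, the weakest one that covers every $\mu<\gamma$.

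The positive results rest on viewing each function of the data as a random element of the $L^2$ space of the errors. A Hilbert space covariance inequality of Dehling and Philipp [4] then combines mixing of the design with the eigenvalue bound. We apply it within a martingale approximation and within a dyadic argument in the spirit of Ibragimov [9].

The counterexamples use rare events on widely separated scales, a familiar device in mixing theory [6,8]. They also use the classical fact that least squares suffers when the spectra of regressors and errors overlap [7]. The difficulty is to produce such an overlap while keeping the bivariate densities bounded and $\lambda_n$ small. We do this with lines in a finite plane and with progressions of prime step.

Section 2 gives the assumptions and the central limit theorems. Section 3 gives the lower bounds, Section 4 two applications, and Section 5 a summary. Proofs are in Appendix A.

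## 2. A regression model with general error covariance

Fix $x\in\mathbb R$. Put $z_i=(X_i-x)/h_n$, $e'=(1,0)$ and

$$S_n=\frac1{nh_n}\sum_{i=1}^nK(z_i)\begin{pmatrix}1&z_i\\ z_i&z_i^2\end{pmatrix},\qquad \check m(x)=e'S_n^{-1}\frac1{nh_n}\sum_{i=1}^nK(z_i)\binom{1}{z_i}Y_i .$$

Set $\check m(x)=0$ if $S_n$ is singular. Throughout, $C$ and $c$ are positive constants that may change from line to line. The mixing coefficients refer to the regressors alone:

$$\alpha(j)=\sup_s\,\sup\{|P(A\cap B)-P(A)P(B)|:\ A\in\sigma(X_i,\ i\le s),\ B\in\sigma(X_i,\ i\ge s+j)\}.$$

The design is mixing of size $-\beta$ if $\alpha(j)=O(j^{-\beta-\epsilon})$ for some $\epsilon>0$.

**Assumption A1.** 1. $X_i$ has a density $f_i\le C$, and $|f_i(y)-f_i(x)|\le C|y-x|$ on a fixed neighborhood of $x$; 2. for $i\ne j$, $(X_i,X_j)$ has a density bounded by $C$; 3. $n^{-1}\sum_{i\le n}f_i(x)\to\bar f(x)>0$; 4. $\alpha(j)\to0$.

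**Assumption A2.** 1. $K$ is bounded, measurable, symmetric and supported in $[-1,1]$, with $\int K=1$ and $\sigma_K^2=\int z^2K(z)\,dz>0$; 2. $h_n\to0$ and $nh_n\to\infty$.

**Assumption A3.** 1. $\{U_i\}$ is centered and independent of $\{X_i\}$; 2. $\{U_i^2\}$ is uniformly integrable; 3. $n^{-1}\sum_{i\le n}f_i(x)U_i^2\xrightarrow{p}\bar\omega_f(x)$, a positive constant.

For identically distributed regressors, parts 2 and 3 of A3 hold for every stationary ergodic error process with finite positive variance.

Let $B_n(x)=E(\check m(x)\mid X_1,\dots,X_n)-m(x)$. If $m$ is twice differentiable at $x$, Taylor's formula and Lemma 2 below give the usual expansion $B_n(x)=\frac12h_n^2\sigma_K^2m^{(2)}(x)+o_p(h_n^2)$. The conclusion that we study is the one in [12, Theorem 2]:

$$\xi_n:=(nh_n)^{1/2}\big(\check m(x)-m(x)-B_n(x)\big)\xrightarrow{d}N\Big(0,\ \frac{\bar\omega_f(x)}{\bar f^2(x)}\int K^2\Big). \tag{3}$$

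**Theorem 1.** *If Assumptions A1–A3 hold and $\sup_n\lambda_n<\infty$, then (3) holds.*

The proof in [12] uses the summability of the joint mixing coefficients raised to the power $1-2/\delta$, for some $\delta>2$ with $\sup_iE|U_i|^\delta<\infty$. Under that condition Davydov's inequality bounds the absolute row sums of $\Omega_n$, so $\lambda_n$ is bounded. Theorem 1 therefore covers that setting. It dispenses with the mixing rate, the mixing of the errors, the higher moment and the bandwidth restriction $nh_n^3/\ln n\to\infty$.

For growing eigenvalues, define

$$\kappa=\frac{(2+\beta)\mu-2\beta\gamma}{2(1+\beta)}. \tag{4}$$

Note that $\kappa<0$ exactly when $\beta>\beta^*$.

**Theorem 2.** *Let Assumptions A1–A3 hold with $h_n\asymp n^{-\gamma}$, $\lambda_n=O(n^\mu)$ and $\alpha(j)=O(j^{-\beta})$, where $0<\mu<\gamma<1$ and $\beta>0$.*

*(a) If $\beta>\beta^*$, then (3) holds.*

*(b) If $\omega_{ij}$ depends only on $i-j$ and $\beta>2\mu$, then (3) holds.*

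*(c) If $\beta\le\beta^*$, then $\xi_n=O_p(n^{\kappa/2}\ln n)$.*

The restriction $\mu<\gamma$ is the boundary of the known smoothing dichotomy [3]. Beyond it, long memory errors change the limit even for an iid design.

## 3. Lower bounds

In this section $x=1/2$, the kernel is any that satisfies A2, and the bandwidths are any given sequence with $h_n\asymp n^{-\gamma}$, $0<\gamma\le1/3$. A *Gaussian model* is one that satisfies A1 and A3, in which every $X_i$ is uniform on $[0,1]$ and $\{U_i\}$ is a Gaussian process.

**Theorem 3.** *Let $\bar\lambda_n$ be positive, nondecreasing and unbounded. There is a Gaussian model with $\lambda_n=O(\bar\lambda_n)$ in which $|\xi_n|\xrightarrow{p}\infty$ along a subsequence.*

**Theorem 4.** *Let $0<\mu<\gamma$ and $\beta>0$. In each case below there is a Gaussian model with a strictly stationary design and*

$$\alpha(j)=O(j^{-\beta}),\qquad \lambda_n=O(n^\mu),\qquad \operatorname{Var}(U_1+\dots+U_n)=O(n),$$

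*that has the stated property.*

*(a) If $\beta<\beta^*$, then $P\big(|\xi_n|>n^{\kappa/2}(\ln n)^{-2}\big)\to1$ along a subsequence.*

*(b) If $\beta<2\mu$, then the errors are also strictly stationary, and the conclusion of (a) holds with $\kappa$ replaced by $\kappa'=\gamma(2\mu-\beta)/(1+\beta-\mu)>0$.*

Both theorems remain true if $B_n(x)$ is replaced by any function of the regressors. In particular, they bound $|\check m(x)-m(x)|$ itself from below.

Neither process in Theorem 4 is harmful alone. The design gives (3) with iid errors, by Theorem 1. The errors give (3) with an iid design, by Theorem 2, and their partial sums show no long memory. The failure comes from their interaction. The errors contain weak seasonal components with many prime periods, and on rare occasions the regressors return to the window with one of those periods.

**Corollary 1.** *Let A2 hold with $h_n\asymp n^{-\gamma}$, and let $0<\mu<\gamma\le1/3$ and $\beta>0$. Then (3) holds for all models satisfying A1 and A3, with $\lambda_n=O(n^\mu)$ and a design mixing of size $-\beta$, if and only if $\beta\ge2\mu/(2\gamma-\mu)$. It holds for all such models with covariance stationary errors if and only if $\beta\ge2\mu$.*

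Sufficiency is Theorem 2. For necessity, apply Theorem 4 with an exponent strictly between $\beta$ and the threshold.

These thresholds refer to designs with bounded bivariate densities. Assumption A1.4 of [12] bounds the densities of six regressors at a time, although their proof for the LLE uses only pairs. We do not claim sharpness under that stronger assumption.

## 4. Selected applications

Suppose that A1 and A2 hold, that the regressors are identically distributed, and that they are independent of the errors.

### 4.1. Clustered data

Let $U_i=a_{g(i)}+\varepsilon_i$, where $g(i)$ is the nonrandom cluster of observation $i$. The sequences $\{a_g\}$ and $\{\varepsilon_i\}$ are independent, and each is iid and centered with finite positive variance. If $J_n$ is the largest cluster size among the first $n$ observations, then $\lambda_n=\sigma_\varepsilon^2+\sigma_a^2J_n$. Averages of truncated squared errors have variance $O(J_n/n)$, so A3 holds when $J_n=o(n)$.

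For bounded clusters, Theorem 1 gives (3) with $\bar\omega_f/\bar f=\sigma_a^2+\sigma_\varepsilon^2$. Unlike in [12, Section 4.1], the regressors may be dependent across clusters. The members of a cluster may also be arbitrarily far apart in time, in which case the errors are not mixing. Theorem 2(a) covers $J_n=O(n^\mu)$ when $h_n\asymp n^{-\gamma}$, $\mu<\gamma$ and $\beta>\beta^*$.

### 4.2. Stationary errors

Theorem 1 applies to every nondegenerate, centered, stationary ergodic error process with a bounded spectral density. This includes stable autoregressions with discrete innovations, which need not be mixing [1].

Suppose instead that the spectral density is at most $C\sum_{k\le k_0}|\theta-\theta_k|^{-2d}$ with $0<d<1/2$, so that seasonal long memory is allowed. Splitting the spectral integral at distance $1/n$ from the poles gives $\lambda_n=O(n^{2d})$. For $h_n\asymp n^{-1/5}$, Theorem 2(b) yields (3) whenever $d<1/10$ and the design is mixing of size $-4d$.

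## 5. Summary

Under A1–A3, bounded covariance eigenvalues make the mixing rate of the design irrelevant to the asymptotic normality of the LLE. For bandwidths of order $n^{-\gamma}$ with $\gamma\le1/3$, no weaker bound on the eigenvalues does so. When $\lambda_n=O(n^\mu)$ with $0<\mu<\gamma$, the critical mixing exponent is $2\mu/(2\gamma-\mu)$ in general and $2\mu$ under covariance stationarity.

The lower bounds concern the LLE with a prescribed bandwidth. They are not minimax bounds over all estimators, and we have not treated two-step estimators.

## Appendix A

Write $h=h_n$ and $U=(U_1,\dots,U_n)$. For a bounded measurable $\phi$ that vanishes outside $[-1,1]$, put

$$c_i=(nh)^{-1/2}\phi(z_i),\qquad T_J=\sum_{i\in J}c_iU_i,\qquad T=T(\phi)=T_{\{1,\dots,n\}},\qquad v=\bar\omega_f(x)\int\phi^2 .$$

Let $\chi_i=1\{|z_i|\le1\}$ and $\chi(J)=\sum_{i\in J}\chi_i$. By A1, for $i\neq j$,

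$$E\chi_i\le Ch,\qquad E\chi_i\chi_j\le Ch^2,\qquad E\chi(J)^2\le C(|J|h+|J|^2h^2). \tag{5}$$

By A3 the $\omega_{ii}$ are bounded, and any weights $y_i$ that depend only on the regressors satisfy

$$E\Big(\sum_{i\le n}y_iU_i\Big)^2\le\lambda_n\sum_{i\le n}Ey_i^2. \tag{6}$$

We use McLeish's theorem [14] in the following form. If $\{M_{n,b}\}$ is a martingale difference array with $E\max_bM_{n,b}^2\to0$ and $\sum_bM_{n,b}^2\xrightarrow{p}v$, then $\sum_bM_{n,b}\xrightarrow{d}N(0,v)$.

The first lemma is a case of the inequality in [4]. We include a short proof.

**Lemma 1.** *Let $F,G$ be random elements of a separable real Hilbert space, measurable with respect to two $\sigma$-fields with mixing coefficient $\alpha$. Then*

$$|E\langle F,G\rangle-\langle EF,EG\rangle|\le8\sqrt3\,\alpha^{1/2}\big(E\|F\|^4\,E\|G\|^4\big)^{1/4}.$$

**Proof.** By projection we may assume finite dimension. Let $g$ be an independent standard normal vector. The left side is $|E\operatorname{Cov}(g'F,g'G\mid g)|$. Davydov's inequality [5, Section 1.2.2] bounds the conditional covariance by $8\alpha^{1/2}$ times the product of the conditional $L^4$ norms. Now use Hölder's inequality and $E(g'F)^4=3E\|F\|^4$. □

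**Lemma 2.** *Under A1–A3,*

$$\frac1{nh}\sum_{i\le n}\phi(z_i)\xrightarrow{p}\bar f(x)\int\phi,\qquad \sum_{i\le n}c_i^2U_i^2\xrightarrow{p}v,\qquad E\max_{i\le n}c_i^2U_i^2\to0 .$$

**Proof.** We first show that, uniformly over constants $|w_i|\le1$,

$$E\Big|\frac1{nh}\sum_{i\le n}w_i\{\phi(z_i)-E\phi(z_i)\}\Big|\to0. \tag{7}$$

Split the indices into $k\le nh+1$ consecutive blocks of length $\lceil1/h\rceil$, the last possibly shorter. By (5), the block sums $W_b$ of the $w_i\phi(z_i)$ satisfy $EW_b^2\le C$. For $W_b'=W_b1\{|W_b|\le M\}$ we have

$$E|W_b-W_b'|\le C/M,\qquad \operatorname{Var}\sum_bW_b'\le CM^2\{k+k^2\alpha(\lceil1/h\rceil)\}.$$

Letting $n\to\infty$ and then $M\to\infty$ proves (7).

Since $h^{-1}E\phi(z_i)=f_i(x)\int\phi+O(h)$ uniformly in $i$, the first claim follows. Next apply (7) to $\phi^2$, conditionally on $U$, with $w_i=\min(U_i^2,M)/M$. The truncation costs at most $C\sup_iE(U_i^2-M)_+$ in $L^1$. Hence $\sum(c_i^2-Ec_i^2)U_i^2\xrightarrow{p}0$, while $\sum U_i^2Ec_i^2\xrightarrow{p}v$ by A3. Finally,

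$$E\max_ic_i^2U_i^2\le CM/(nh)+C\sup_iE(U_i^2-M)_+ .\qquad\square$$

Lemma 2 gives $S_n\xrightarrow{p}\bar f(x)\operatorname{diag}(1,\sigma_K^2)$. When $S_n$ is invertible,

$$\xi_n=e'S_n^{-1}\big(T(K),\,T(zK)\big)'. \tag{8}$$

To prove (3) it therefore suffices to show that $T\xrightarrow{d}N(0,v)$ for every $\phi$.

**Proof of Theorem 1.** Put $d=\lceil h^{-1/2}\rceil$, $\epsilon=\max\{\alpha(d),h^{1/2}\}^{1/2}$ and $\ell=\lceil\epsilon/h\rceil$. Then

$$d/\ell\to0,\qquad \ell h\to0,\qquad \ell/n\to0,\qquad \alpha(d)/(\ell h)\to0 .$$

For $1\le b\le\lfloor n/\ell\rfloor$, let $J_b=\{(b-1)\ell+d+1,\dots,b\ell\}$ and $\mathcal F_b=\sigma(X_i,\ i\le b\ell)$, with $\mathcal F_0$ trivial. For $i\in J_b$ put $\hat c_i=E(c_i\mid\mathcal F_{b-1})$.

*Step 1: the weights are almost unpredictable.* Apply Lemma 1 to $F=(\hat c_i)_{i\in J_b}$ and $G=(c_i)_{i\in J_b}$. Here $E\langle F,G\rangle=E\|F\|^2$. By Jensen's inequality and (5), $E\|F\|^4\le E\|G\|^4\le C\ell h/(nh)^2$. Also $(Ec_i)^2\le Ch/n$. Thus

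$$\sum_{i\in J_b}E\hat c_i^2\le\frac{C\ell h}{n}+\frac{C\alpha(d)^{1/2}(\ell h)^{1/2}}{nh}.$$

Summing over $b$ gives

$$\sum_b\sum_{i\in J_b}E\hat c_i^2\le Ch+C\{\alpha(d)/(\ell h)\}^{1/2}\to0. \tag{9}$$

*Step 2: martingale approximation.* Let $R_b=\sum_{i\in J_b}\hat c_iU_i$ and $M_b=T_{J_b}-R_b$. Because errors and regressors are independent, the $M_b$ are martingale differences for the filtration $\sigma(U)\vee\mathcal F_b$. By (6), (9) and the boundedness of $\lambda_n$, both $E(\sum R_b)^2$ and $\sum ER_b^2$ tend to zero. Only $o(n)$ indices lie outside the $J_b$, and $Ec_i^2\le C/n$. Another use of (6) gives $T=\sum M_b+o_p(1)$.

*Step 3: quadratic variation.* Let $Z=\sum_b\sum_{i\ne j\in J_b}|c_ic_jU_iU_j|$. By (5), $EZ\le C\ell h\to0$. Moreover

$$\Big|\sum_bT_{J_b}^2-\sum_b\sum_{i\in J_b}c_i^2U_i^2\Big|\le Z,\qquad \max_bT_{J_b}^2\le\max_ic_i^2U_i^2+2Z .$$

The omitted indices contribute $o(1)$ to $E\sum c_i^2U_i^2$. Lemma 2 and $\sum ER_b^2\to0$ now give $\sum M_b^2\xrightarrow{p}v$ and $E\max M_b^2\to0$. McLeish's theorem completes the proof. □

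For Theorem 2 we measure dependence one scale at a time. For complex $F,G$ write $\operatorname{Cov}_U(F,G)=E(FG\mid U)-E(F\mid U)E(G\mid U)$. For $1\le\ell\le n$ define

$$\delta_\ell=\frac n\ell\,\sup E|\operatorname{Cov}_U(F,G)| .$$

The supremum is over all $s$, all intervals $I\subset[1,s]$ and $J\subset[s+\ell,n]$ with at most $\ell$ points each, and all $F,G$ such that:

- $F$ is a function of $U$ and $(X_i)_{i\le s}$, with $|F|\le|T_I|$;
- $G$ is a function of $U$ and $(X_i)_{i\ge s+\ell}$, with $|G|\le|T_J|$.

Let $\lambda_n(\ell)$ be the largest eigenvalue among the covariance matrices of at most $\ell$ consecutive coordinates of $U$. Put

$$a_\ell=\alpha(\ell)^{1/2}\{1+(\ell h)^{-1/2}\},\qquad \eta_\ell=h\{\ell\lambda_n(\ell)\}^{1/2}.$$

**Lemma 3.** *Under A1–A3, $\ \delta_\ell\le C\min\{\ell h,\ \ \lambda_n(\ell)a_\ell,\ \ a_\ell+\eta_\ell^{1/2}+\eta_\ell\}$.*

**Proof.** Bound $|F|$ and $|G|$ by the corresponding sums of $|c_iU_i|$. Since $I$ and $J$ are disjoint, (5) gives $E|\operatorname{Cov}_U(F,G)|\le C\ell^2h/n$. This is the first bound.

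Now regard $F$ and $G$ as random elements, determined by the regressors, of the complex $L^2$ space of the law of $U$. Give this space the real inner product $\operatorname{Re}\int f\bar g$. Choose $\vartheta(U)$ of modulus one with $\vartheta\operatorname{Cov}_U(F,G)=|\operatorname{Cov}_U(F,G)|$. Lemma 1, applied to $\vartheta F$ and $\bar G$, yields

$$E|\operatorname{Cov}_U(F,G)|\le C\alpha(\ell)^{1/2}\big(E\|F\|^4E\|G\|^4\big)^{1/4}. \tag{10}$$

We have $\|F\|^2\le\sum_{i,j\in I}c_ic_j\omega_{ij}\le C\lambda_n(\ell)\chi(I)/(nh)$, and likewise for $G$. The second bound follows from (5) and (10).

For the third, let $Z_I=\sum_{i\ne j\in I}|\omega_{ij}|\chi_i\chi_j$, so that $\|F\|^2\le C\{\chi(I)+Z_I\}/(nh)$. Since $\sum_{i,j\in I}\omega_{ij}^2\le\lambda_n(\ell)\sum_{i\in I}\omega_{ii}$,

$$EZ_I\le Ch^2\ell\Big(\sum_{i,j\in I}\omega_{ij}^2\Big)^{1/2}\le C\ell h\,\eta_\ell .$$

Write $F=F'+F''$ with $F'=F1\{Z_I\le\chi(I)\}$, and split $G$ in the same way. The pieces keep the measurability of $F$ and $G$. Since $\|F'\|^2\le C\chi(I)/(nh)$, inequality (10) bounds the contribution of $(F',G')$ by $Ca_\ell\ell/n$. Furthermore $E|F'|^2\le C\ell/n$ and $E|F''|^2\le C\eta_\ell\ell/n$, and likewise for $G$. The Cauchy–Schwarz inequality bounds the other three contributions by $C(\eta_\ell^{1/2}+\eta_\ell)\ell/n$. □

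**Lemma 4.** *Let $\delta^*=\max_{\ell\le n}\delta_\ell$ and $n\ge2$. For every real $t$,*

$$E\Big|E(e^{\mathrm itT}\mid U)-\prod_{i\le n}E(e^{\mathrm itc_iU_i}\mid U)\Big|\le Ct^2\delta^*\ln^2n, \tag{11}$$

*and*

$$E\Big|\operatorname{Var}(T\mid U)-\sum_{i\le n}\operatorname{Var}(c_iU_i\mid U)\Big|\le C\delta^*\ln^2n. \tag{12}$$

**Proof.** Pad the sum with zeros to length $2^R<2n$. Take a dyadic interval with halves $A=(s-2^r,s]$ and $B=(s,s+2^r]$. For $0\le j\le r$ let

$$I_j=\{i\in A:\ 2^j\le s+1-i<2^{j+1}\},\qquad J_j=\{i\in B:\ 2^j\le i-s<2^{j+1}\}.$$

Given a 1-Lipschitz function $g$, put

$$F_j=g(T_{I_j\cup\dots\cup I_r})-g(T_{I_{j+1}\cup\dots\cup I_r}),$$

and define $G_j$ from the $J_j$ in the same way. Then $\sum_jF_j=g(T_A)-g(0)$ and $|F_j|\le|T_{I_j}|$, and similarly for $G_j$. The regressors entering $F_j$ and $G_{j'}$ are at least $2^j+2^{j'}-1\ge2^{\max(j,j')}$ apart. Hence

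$$E|\operatorname{Cov}_U(g(T_A),g(T_B))|\le\sum_{j\le r}(2j+1)\frac{2^j}n\,\delta^* .$$

At most $2n/2^j$ dyadic intervals have $r\ge j$. The sum of the left side over all dyadic intervals is therefore at most $2R^2\delta^*$.

Take $g(y)=y$ and expand the variance by repeated halving to get (12). For (11), take $g(y)=e^{\mathrm ity}/t$ with $t\neq0$. Replace the conditional characteristic function of each interval, in turn, by the product of those of its halves. All other factors have modulus at most one, so the replacement errors add. □

**Proof of Theorem 2.** *Step 1: bounding $\delta^*$.* If $\ell h\le1$, then $\eta_\ell\le(h\lambda_n)^{1/2}$ and $a_\ell\le Ch^{\beta/2}(\ell h)^{-(1+\beta)/2}$. The first and third bounds of Lemma 3 give

$$\delta_\ell\le C\{h^{\beta/(3+\beta)}+(h\lambda_n)^{1/4}\}.$$

This is bounded by a negative power of $n$, because $\mu<\gamma$.

If $\ell h>1$, then $a_\ell\le C\ell^{-\beta/2}$. Let $\ell_*=n^{(2\gamma+\mu)/(1+\beta)}$. For $\ell\le\ell_*$ we have $\eta_\ell\le Cn^\kappa$, so the third bound gives

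$$\delta_\ell\le C(h^{\beta/2}+n^{\kappa/2}+n^\kappa).$$

For $\ell>\ell_*$ the second bound gives $\delta_\ell\le Cn^\mu\ell_*^{-\beta/2}=Cn^\kappa$.

In case (b), $\lambda_n(\ell)=\lambda_\ell\le C\ell^\mu$. For all $\ell>1/h$ the second bound then gives $\delta_\ell\le C\ell^{\mu-\beta/2}\le Ch^{\beta/2-\mu}$.

Thus $\delta^*=O(n^{-\epsilon})$ for some $\epsilon>0$ in cases (a) and (b), and $\delta^*=O(n^\kappa)$ in case (c).

*Step 2: conclusion.* By (6),

$$E\Big(\sum_iU_iEc_i\Big)^2\le C\lambda_nh\to0. \tag{13}$$

Together with (12), this gives $ET^2\le C(1+\delta^*\ln^2n)$. Part (c) follows from (8).

For (a) and (b), take mutually independent regressors with the same marginals, independent of $U$. They satisfy A1. Denote their weights by $\tilde c_i$. By (11), the characteristic functions of $T$ and $\sum\tilde c_iU_i$ differ by $o(1)$.

The variables $(\tilde c_i-Ec_i)U_i$ are martingale differences when $U$ is included in the initial $\sigma$-field. They satisfy McLeish's conditions by Lemma 2, since $E\sum(Ec_i)^2U_i^2\le Ch$. With (13) we get $\sum\tilde c_iU_i\xrightarrow{d}N(0,v)$, and hence $T\xrightarrow{d}N(0,v)$. □

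Both counterexamples build the design from a sequence of labels. Fix $\tau\in(0,1)$ such that the average $\bar K$ of $K$ over $[\tau,1]$ is positive. Let $n_{r+1}=2^{n_r}$, with $n_1$ as large as needed. From now on $h_r$ stands for $h_{n_r}$, and

$$W_r=[x+\tau h_r,\ x+h_r].$$

For large $n_1$ we have $h_1<1/2$ and $h_{r+1}<\tau h_r$. The $W_r$ are then disjoint subintervals of $[0,1]$. Write $\|y\|_\Omega^2=y'\Omega_ny$.

**Lemma 5.** *Let $\Lambda_i\in\{0,1,2,\dots\}$ be an $\alpha$-mixing sequence. Suppose there are numbers $\rho_0=1$ and $\rho_r\le|W_r|/2$, $r\ge1$, such that for $i\neq j$*

$$P(\Lambda_i=r)\le\rho_r,\qquad P(\Lambda_i=r,\Lambda_j=r')\le\rho_r\rho_{r'}+Ch_r^2\,1\{r=r'\ge1\}. \tag{14}$$

*Then there is a design with uniform marginals that satisfies A1, has mixing coefficients no larger than those of the labels, and is strictly stationary if the labels are.*

*Let $\{U_i\}$ be an independent centered Gaussian process with $\omega_{ii}\to\bar\omega\in(0,\infty)$ and $\lambda_nh_n=O(1)$. Then A3 holds. Put $\mathcal M_r=\{i\le n_r:\Lambda_i=r\}$, and suppose that*

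$$P\big(\|1_{\mathcal M_r}\|_\Omega^2\ge t_rn_rh_r\big)\to1\quad\text{for some }t_r\to\infty. \tag{15}$$

*Then $P(|\xi_{n_r}-\zeta_r|\le u_r)\to0$ whenever $u_r=o(t_r^{1/2})$ and $\zeta_r$ is a function of the regressors.*

**Proof.** *The design.* For $r\ge1$ let $g_r$ be the uniform density on $W_r$, and let

$$g_{0,i}=\Big(1_{[0,1]}-\sum_{r\ge1}P(\Lambda_i=r)g_r\Big)\Big/P(\Lambda_i=0).$$

Since $\sum_{r\ge1}\rho_rg_r\le1/2$ and $P(\Lambda_i=0)\ge1/2$, this is a density bounded by 2. Given the labels, draw the $X_i$ independently, from $g_{\Lambda_i}$ if $\Lambda_i\ge1$ and from $g_{0,i}$ otherwise. Each $X_i$ is then uniform.

By (14), the density of $(X_i,X_j)$ at $(y,y')$ is at most

$$(5/2)^2+C\sum_{r\ge1}h_r^2g_r(y)g_r(y').$$

This is bounded because the $W_r$ are disjoint. For a past event $A$ and a future event $B$ of the design, $P(A\cap B)-P(A)P(B)$ is the covariance of two $[0,1]$-valued functions of the past and future labels. It is therefore bounded in modulus by the mixing coefficient of the labels.

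*The errors.* We have $\operatorname{Var}(n^{-1}\sum U_i^2)=2n^{-2}\operatorname{tr}\Omega_n^2\le C\lambda_n/n\to0$, so A3 holds.

*The conditional variance.* Let $n=n_r$, $h=h_r$ and $y=(\phi(z_i))_{i\le n}$. Let $\bar\phi$ be the average of $\phi$ over $[\tau,1]$. The probability that some $i\le n$ has a label above $r$ is at most $n_rh_{r+1}\to0$. A label in $\{1,\dots,r-1\}$ forces $z_i>1$. With probability tending to one, therefore,

$$E(y\mid\Lambda)=\bar\phi\,1_{\mathcal M_r}+y^0,\qquad \max_i|y_i^0|\le Ch,$$

and then $\|y^0\|_\Omega^2\le C\lambda_nnh^2\le Cnh$. By conditional independence,

$$E\|y-E(y\mid\Lambda)\|_\Omega^2\le\sum_i\omega_{ii}Ey_i^2\le Cnh .$$

Hence $\|y-\bar\phi1_{\mathcal M_r}\|_\Omega=O_p((nh)^{1/2})$. Apply this to $\phi=K$ and $\phi=zK$ in (8), where $e'S_n^{-1}\xrightarrow{p}(1,0)$. Given the regressors, $\xi_n$ is normal with standard deviation at least

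$$(\bar K+o_p(1))(nh)^{-1/2}\|1_{\mathcal M_r}\|_\Omega-O_p(1).$$

By (15), this exceeds $\bar Kt_r^{1/2}/2$ with probability tending to one. A normal density is bounded by the reciprocal of its standard deviation, and the claim follows. □

We bound the mixing coefficients of the labels by the following observation. Suppose that past and future are conditionally independent given a random object $\mathcal C$, and that $\mathcal C$ takes one fixed value with probability at least $1-\epsilon$. For a past event $A$ and a future event $B$, each of $P(A\mid\mathcal C)$ and $P(B\mid\mathcal C)$ then has variance at most $\epsilon$. Hence

$$|P(A\cap B)-P(A)P(B)|\le\epsilon. \tag{16}$$

**Proof of Theorem 3.** For $n=n_r$ and $h=h_r$, put $k=k_r=\min\{\bar\lambda_{\lfloor n/2\rfloor}^{1/2},\ \ln n\}$, so that $k_r\to\infty$. Choose a prime $p=p_r$ in $[k^{1/2}/h,\ 2k^{1/2}/h]$ and let $q=\lceil p/k^2\rceil$.

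Place $\lfloor n/(2p^2)\rfloor$ disjoint blocks of $p^2$ consecutive indices in $(n/2,n]$. Identify each block with the plane $\mathbb F_p^2$ and select $q$ slopes.

*Errors.* For a selected slope $s$, let $H_s$ be the orthogonal projection onto the vectors that sum to zero and are constant on lines of slope $s$. Lines of different slopes meet in exactly one point, so the $H_s$ have mutually orthogonal ranges. Each $H_s$ has diagonal entries $(p-1)/p^2$.

Give each block Gaussian errors with covariance $I+(p/q)\sum_sH_s$. Take different blocks independent, and take independent $N(0,2)$ errors outside the blocks. Then $\omega_{ii}\to2$, and for every $M$

$$\lambda_M\le2+\max_{r:\,n_r<2M}k_r^2\le2+\min\{\bar\lambda_M,\ \ln^2(2M)\}.$$

*Labels.* Independently in each block, with probability $1/k$, choose one of the $qp$ lines with a selected slope uniformly at random and give its points the label $r$. All other labels are zero.

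A point of the block is labeled with probability $\rho_r=1/(kp)\le hk^{-3/2}$. Two of its points are both labeled with probability at most $1/(kqp)\le k/p^2\le h^2$. Thus (14) holds, and $\rho_r\le|W_r|/2$ for large $n_1$.

At most one block meets both sides of a gap of length $j$. Conditioning on its labels, (16) bounds the mixing coefficient by $\sup\{1/k_r:p_r^2>j\}$, which tends to zero.

*Lower bound.* A labeled line $R$ of slope $s$ satisfies $1_R'H_s1_R=p-1$. It therefore contributes at least $(p/q)(p-1)\ge ck^2p$ to $\|1_{\mathcal M_r}\|_\Omega^2$. The number of labeled lines is binomial, with mean asymptotic to $n/(2kp^2)\to\infty$. With probability tending to one,

$$\|1_{\mathcal M_r}\|_\Omega^2\ge cnk/p\ge c\,k^{1/2}nh .$$

Lemma 5 completes the proof. □

**Proof of Theorem 4.** *Step 1: parameters.* In case (a) put

$$a=\gamma+\kappa,\qquad b=a-\mu=\frac{2\gamma-\beta\mu}{2(1+\beta)}.$$

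In case (b) put

$$a=\gamma+\kappa'=\frac{\gamma(1+\mu)}{1+\beta-\mu},\qquad b=\frac{\gamma(1-\mu)}{1+\beta-\mu},$$

so that $a-b=\mu(a+b)$. In both cases $\beta<2$ and $2\gamma+\mu<1$, and direct substitution gives

$$0<b<\gamma<a,\qquad a+b<1,\qquad a-b\le\mu,\qquad \beta(a+b)=2(\gamma-b). \tag{17}$$

For $n=n_r$ and $h=h_r$ we define the following quantities, usually suppressing the index $r$. Let $N=\lceil n^a\rceil$, $Q=\lceil n^b\rceil$ and $L=4NQ$. Let $\mathcal P$ be the set of primes in $(Q,2Q]$. By the prime number theorem, $q=|\mathcal P|\asymp Q/\ln n$. Put

$$D=\sum_{p\in\mathcal P}(p-1)\in[qQ,\,2qQ],\qquad \nu=h^2q/N .$$

By (17),

$$\nu L\le CL^{-\beta},\qquad hq\to0,\qquad L/n\to0,\qquad n\nu\ge c\,n^{1-2\gamma-\mu}/\ln n\to\infty. \tag{18}$$

*Step 2: labels.* For every $r\ge1$, $s\in\mathbb Z$ and $p\in\mathcal P$, draw an independent Poisson number, with mean $\nu/q$, of copies of

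$$\{s,\ s+p,\ \dots,\ s+(N-1)p\}.$$

Call each copy a run of level $r$ starting at $s$. Its diameter is less than $L/2$.

The expected number of level $r$ runs containing a given index is $\rho_r=\nu N=h^2q$. For large $n_1$ this is at most $|W_r|/2$, and so it is summable in $r$. Let $\Lambda_i$ be the highest level of a run containing $i$, and zero if there is none. The labels are strictly stationary.

A run can contain two indices $i\ne j$ only if $|i-j|<L$ and its step divides $i-j$. At most $\ln L/\ln Q\le C$ primes of $\mathcal P$ divide such a difference. Hence some level $r$ run contains both indices with probability at most $CN\nu/q=Ch^2$. The runs that contain only $i$ are independent of those that contain only $j$, and different levels are independent. This proves (14).

Now condition on the runs that meet both $(-\infty,0]$ and $[j,\infty)$. The labels on these two half-lines become independent. By (16), (18) and the rapid growth of $L_r$, the mixing coefficient at lag $j$ is at most

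$$\sum_{r:\,L_r>j}\nu_rL_r\le Cj^{-\beta}.$$

*Step 3: errors.* For $t\in\mathbb Z$ define

$$\psi_r(t)=\Big(1-\frac{|t|}L\Big)_+\frac1D\sum_{p\in\mathcal P}\big(p\,1\{p\mid t\}-1\big).$$

Then $\psi_r(0)=1$. Since $p\,1\{p\mid t\}-1=\sum_{k=1}^{p-1}e^{2\pi\mathrm ikt/p}$, every finitely supported real $y$ satisfies

$$\Psi_r(y):=\sum_{i,j}y_iy_j\psi_r(i-j)=\frac1{LD}\sum_{s\in\mathbb Z}\ \sum_{p\in\mathcal P}\ \sum_{k=1}^{p-1}\Big|\sum_{s<j\le s+L}y_je^{2\pi\mathrm ijk/p}\Big|^2. \tag{19}$$

So $\psi_r$ is the autocovariance of a centered stationary Gaussian process $V^{(r)}$. Take these processes independent of each other and of an iid $N(0,1)$ sequence $\{\varepsilon_i\}$. Set

$$U_i=\varepsilon_i+\sum_{r\ge1}(\ln n_r)^{-1}V_i^{(r)}1\{i\in E_r\},$$

where $E_r=\{i:i>n_r/2\}$ in case (a) and $E_r=\mathbb Z$ in case (b). In both cases $\omega_{ii}\to\bar\omega=1+\sum_r(\ln n_r)^{-2}$. In case (b) the errors are strictly stationary.

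To bound the eigenvalues we use the large sieve inequality [16]. If the points of a finite set $\Theta$ are at least $\delta$ apart modulo one, and $y$ is supported on $M$ consecutive integers, then

$$\sum_{\theta\in\Theta}\Big|\sum_jy_je^{2\pi\mathrm ij\theta}\Big|^2\le(M+\delta^{-1})\sum_j|y_j|^2 .$$

The fractions $k/p$ in (19) are at least $1/(4Q^2)$ apart modulo one, and each $j$ lies in $L$ of the windows. For $y$ supported in $[1,M]$ we obtain

$$\Psi_r(y)\le\frac{\min(M,L)+4Q^2}{D}\sum_jy_j^2\le C\ln n_r\Big(1+\frac{\min(M,L)}{Q^2}\Big)\sum_jy_j^2 .$$

In case (a), level $r$ enters $\Omega_M$ only if $n_r<2M$, and then $L/Q^2\le Cn_r^\mu\le CM^\mu$. In case (b), $Q^2\asymp L^{1-\mu}$ and $\min(M,L)\le M^\mu L^{1-\mu}$. In both cases

$$\lambda_M\le1+CM^\mu\sum_r(\ln n_r)^{-1}=O(M^\mu).$$

For the partial sums, let $J$ be an interval and let $u$ be the remainder of $|J|$ modulo $p$. Then

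$$\sum_{k=1}^{p-1}\Big|\sum_{j\in J}e^{2\pi\mathrm ijk/p}\Big|^2=u(p-u)\le(p-1)|J| .$$

Applying this in each window of (19) gives $\Psi_r(1_J)\le|J|$. Hence $\operatorname{Var}(U_1+\dots+U_M)\le\bar\omega M$.

*Step 4: resonance.* Let $R$ be a level $r$ run with step $p$. Every difference $t$ of two points of $R$ is a multiple of $p$ with $|t|\le L/2$. Since $q\le Q/2$ for large $n_1$, we have $\psi_r(t)\ge(Q-q)/(2D)\ge1/(8q)$. Therefore

$$\Psi_r(1_R)\ge N^2/(8q). \tag{20}$$

Place $\lfloor n/(10L)\rfloor$ disjoint intervals of length $5L$ in $(n/2,n]$. Call an interval good if exactly one level $r$ run starts in it and that run starts in its middle fifth. These events are independent, each with probability $\nu Le^{-5\nu L}$. By (18), at least $n\nu/20$ intervals are good with probability tending to one.

The run of a good interval lies in $(n/2,n]\subset E_r$. It is more than $L$ away from every other level $r$ run, so it has no cross terms with them in $\Psi_r$. Also, with probability tending to one, no $i\le n$ has a label above $r$. On that event $\mathcal M_r$ is the set of $i\le n$ covered by level $r$ runs. Since $\Psi_r$ is nonnegative, (20) gives, with probability tending to one,

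$$\|1_{\mathcal M_r}\|_\Omega^2\ \ge\ \frac{\Psi_r(1_{\mathcal M_r\cap E_r})}{\ln^2n}\ \ge\ \frac{n\nu N^2}{160\,q\ln^2n}\ =\ nh\,\frac{hN}{160\ln^2n}.$$

Thus (15) holds with $t_r\asymp n_r^{a-\gamma}/\ln^2n_r$. Here $a-\gamma$ equals $\kappa$ in case (a) and $\kappa'$ in case (b). Lemma 5, with $u_r=n_r^{(a-\gamma)/2}(\ln n_r)^{-2}$, completes the proof. □
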